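# Timing the Information Bottleneck Compression Phase through Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks often keep discarding information about their input long after they have fit the training set. This compression phase has recently been attributed to neural collapse, through an upper bound on the superfluous information by the within-class variance. We ask what the time course of that information actually is, and prove a two-sided law. After $\tau$ steps of gradient descent with step size $\eta$ and weight decay $\lambda$, layer $\ell$ of a deep nonlinear network holds as much superfluous information as the raw input attenuated by $(1-\eta\lambda)^{\ell\tau}$, up to constant factors and an additive error. The law holds for every bounded data distribution, with constants independent of width and input dimension. It gives the exact exponential rate of compression, and it shows that compression occurs without generalization or population collapse. We also determine, with the optimal constant, how much superfluous information a network of given weight norm can retain.

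## 1 Introduction

The information bottleneck (IB) view of deep learning divides training into a fitting phase and a later compression phase, in which the representation loses information that is irrelevant to the label (Shwartz-Ziv & Tishby, 2017). Whether the second phase exists, and what drives it, has been debated since (Saxe et al., 2018).

Sakamoto & Sato (2025) proposed a mechanism. Weight decay produces neural collapse on the training set, the collapse transfers to the population, and the population within-class variance bounds the superfluous information. Each link is an upper bound, so the argument leaves open whether the information is large at the fitting time and whether it falls together with the variance. This leads to our question: *how much superfluous information does each layer hold at each step of training?* Our contributions are as follows.

- First, we show that the answer is governed by one curve determined by the data, the superfluous information of the noisy raw input. Weight decay moves each layer along this curve at a speed proportional to its depth (Theorem 3.3).
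- Second, we verify the hypothesis of this law for gradient descent with small weight decay, and for gradient flow uniformly in the sample size (Theorems 3.5 and 3.6). This gives the compression time with its leading constant (Corollary 3.7).
- Finally, we bound the information that can remain. A sharp nonlinear Hölder inequality (Theorem 4.1) shows that a depth-$L$ network retains at most order $\|\theta\|^2\sigma^{-2/L}$ at noise level $\sigma$, and we identify the best constant (Theorem 4.2).

**Notation.** Inputs lie in a set $\mathcal X$ with $\|x\|\le B_x$, and labels lie in $[K]$. For $L\ge2$, the network is
$$h_0(x)=x,\qquad h_\ell(x)=\phi_\ell(W_\ell h_{\ell-1}(x))\quad(1\le\ell<L),\qquad f(x)=W_Lh_{L-1}(x).$$
Each $\phi_\ell$ acts entrywise, is 1-Lipschitz and vanishes at $0$. The vector of all weights is $\theta$. For training inputs $x_1,\dots,x_N\in\mathcal X$ with one-hot labels $y_i$, put
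$$\widehat{\mathcal L}_\lambda(\theta)=\tfrac12\sum_i\|f(x_i)-y_i\|^2+\tfrac\lambda2\|\theta\|^2 .$$

The letter $G$ denotes an independent standard Gaussian vector. We apply the noise model of Sakamoto & Sato to every hidden layer. For $0<\sigma\le1/2$, the *superfluous information* of layer $\ell$ is
$$I_\ell=I(Z_\ell;X\mid Y),\qquad Z_\ell=h_\ell(X)+\sigma B_\ell G,\qquad B_\ell=\sup_{x\in\mathcal X}\|h_\ell(x)\|,$$
where the weights are fixed and $(X,Y)$ is a fresh sample.

For a random vector $H$ we write $\mathcal I(H)=I(H;H+G)$ and $\operatorname{Var}H=\mathbb E\|H-\mathbb EH\|^2$. A matrix $W$ has singular values $s_1(W)\ge s_2(W)\ge\cdots$, spectral norm $\|W\|_2$, and Schatten norms $\|W\|_{S_p}=(\sum_is_i(W)^p)^{1/p}$. Logarithms are natural.

## 2 Related Work

**Information Bottleneck.** Goldfeld et al. (2019) linked compression in noisy networks to clustering. Chelombiev et al. (2019) observed that weight decay induces compression. Adilova et al. (2026) found experimentally that low mutual information and collapse need not go together. The closest work is Sakamoto & Sato (2025), which we discuss further in Appendix A.

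**Weight Decay Dynamics.** The time scale $1/\lambda$ is well established in work on grokking and collapse (Lyu et al., 2024; Boursier et al., 2025; Jacot et al., 2025). Lewkowycz & Gur-Ari (2020) and Kim (2027) derive depth-dependent relaxation rates for the network function. Kim also records the exact decay of the first-layer weights that the data do not reach. Wang et al. (2026) bound the variation of predictions using layer-dependent contraction rates. We obtain upper and lower bounds on a population mutual information.

**Norms and Information.** Foggo & Yu (2020) maximize mutual information for Gaussian inputs under a Frobenius constraint on one matrix, which in the deep case is the product of the layers. Jacot (2023) bounds the $S_{2/L}$ quasi-norm of the Jacobian by the weight norm, and Patel & Shwartz-Ziv (2024) relate Jacobian rank to the Gaussian IB. Theorem 4.1 is a global, information-theoretic counterpart of Jacot's pointwise bound. Our tool for nonlinearities is the entropic Kneser–Poulsen theorem of Aishwarya & Li (2024).

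## 3 Evolution of Superfluous Information

In this section, we first prove the law for weights that consist of a decayed initialization and a learned part of bounded nuclear norm. We then show that training produces such weights.

### 3.1 The Compression Law

**Definition 3.1 (Information profile).** For $a\ge0$, let $\mathcal J(a)=I(aX+G;X\mid Y)$.

The profile involves neither the network nor the training set. It satisfies $\mathcal J(a)\le a^2B_x^2/2$.

**Assumption 3.2 (Initialization and activation).**

(a) $\|W_\ell(0)\|_2\le\alpha$ for all $\ell\le L$.

(b) There are $\alpha_0,\gamma>0$ such that, for all $\ell<L$, we have $\|W_\ell(0)v\|\ge\alpha_0\|v\|$ for all $v$ and $|\phi_\ell(z)-\phi_\ell(z')|\ge\gamma|z-z'|$ for all $z,z'$.

Part (b) holds for scaled orthogonal initializations with leaky ReLU, its smoothed versions, or the identity. It is used only for lower bounds.

**Theorem 3.3 (Compression law).** *Suppose Assumption 3.2 holds, $\widehat{\mathcal L}_0(\theta)\le N/8$, and for some $\kappa\in(0,1]$,*
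$$W_\ell=\kappa W_\ell(0)+\Delta_\ell,\qquad\|\Delta_\ell\|_{S_1}\le R\qquad(\ell\le L).\tag{1}$$
*Then, for every distribution on $\mathcal X\times[K]$ and every hidden layer $\ell$,*
$$c\,\mathcal J\Big(\frac{\kappa^\ell}\sigma\Big)-\frac C\kappa\log\frac1\sigma\;\le\;I_\ell\;\le\;C\inf_{\epsilon\ge\kappa}\Big\{\mathcal J\Big(\frac{\epsilon^\ell}\sigma\Big)+\frac1\epsilon\Big\}.\tag{2}$$
*The constants $c,C>0$ depend only on $L,B_x,\alpha,\alpha_0,\gamma,R$. The upper bound does not need Assumption 3.2(b).*

The proof is in Appendix B.2. The learned part $\Delta_\ell$ may be much larger than $\kappa W_\ell(0)$ and may change every activation pattern. However, it exceeds the scale $\kappa$ in only $O(1/\kappa)$ directions, and we bound the information gained or lost in those directions.

Taking $\epsilon=\kappa$ shows that $I_\ell\asymp\mathcal J(\kappa^\ell/\sigma)$ as long as this quantity dominates $\kappa^{-1}\log(1/\sigma)$. Taking $\epsilon=\max\{\kappa,\sigma^{2/(2\ell+1)}\}$ gives, for every distribution,
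$$I_\ell\le C\big(\kappa^{2\ell}\sigma^{-2}+\sigma^{-2/(2\ell+1)}\big).\tag{3}$$

### 3.2 Training Dynamics

Consider gradient descent, $\theta(\tau+1)=\theta(\tau)-\eta\nabla\widehat{\mathcal L}_\lambda(\theta(\tau))$, and put $\kappa_\tau=(1-\eta\lambda)^\tau$. We need (1) with $R$ independent of the width. The usual energy bound does not give this, because $\|\theta(0)\|^2$ grows with the width.

For the fitting phase we use a standard type of condition (Liu et al., 2022; Jacot et al., 2025). Section 5 gives a case in which it holds.

**Assumption 3.4 (Local Polyak–Łojasiewicz condition).** There are $\mu,r>0$ with $32\widehat{\mathcal L}_0(\theta(0))\le\mu r^2$ such that $\|\nabla\widehat{\mathcal L}_0(\theta)\|^2\ge2\mu\widehat{\mathcal L}_0(\theta)$ whenever $\max_\ell\|W_\ell-W_\ell(0)\|_2\le r$.

The trajectory may leave this neighborhood after fitting, and nothing is assumed outside it.

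**Theorem 3.5 (Gradient descent).** *Suppose Assumptions 3.2(a) and 3.4 hold, and each $\phi_\ell'$ is $\beta$-Lipschitz with $\beta\ge1$. There are $c,C,R>0$, depending only on $N,L,B_x,\alpha,\mu,r$, with the following property. If $0<\lambda\le c$ and $0<\eta\le c/\beta$, there is a time $\tau_1\le C\eta^{-1}\log(1/\lambda)$ with $\kappa_{\tau_1}\ge1/2$ such that, for all $\tau\ge\tau_1$,*
$$\widehat{\mathcal L}_0(\theta(\tau))\le C\lambda\le\tfrac1{32}\qquad\text{and (1) holds with }\kappa=\kappa_\tau .$$

So Theorem 3.3 applies at every step after fitting, uniformly in $\lambda$, $\eta$, the widths and the input dimension. The curvature $\beta$ affects only the step size. The theorem therefore covers activations that remain strongly nonlinear at the scale of a wide network's pre-activations.

The next result removes Assumption 3.4 and the dependence on the sample size. Its constant depends instead on $\lambda/N$, the weight decay coefficient for the averaged loss.

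**Theorem 3.6 (Gradient flow at any sample size).** *Suppose Assumption 3.2(a) holds and $\phi_\ell(z)=\max\{z,\gamma_\ell z\}$ with $\gamma_\ell\in[0,1]$. Let $\theta(t)$ be an absolutely continuous solution of $\dot\theta\in-\partial\widehat{\mathcal L}_0(\theta)-\lambda\theta$, where $\partial$ is the Clarke subdifferential. Then (1) holds for all $t\ge0$, with $\kappa=e^{-\lambda t}$ and with $R$ depending only on $L,B_x,\alpha$ and $\lambda/N$.*

Here Theorem 3.3 applies at every time at which the training loss is at most $N/8$. Even an arbitrarily large training set does not change the rate in (2).

**Corollary 3.7 (Time scale of compression).** *In the setting of Theorem 3.5, suppose also that Assumption 3.2(b) holds, and that for some $q\in(0,1]$ and $\zeta>0$,*
$$\zeta a^{2q}\le\mathcal J(a)\le a^{2q}/\zeta\qquad(1\le a\le1/\sigma).$$
*Then, with constants that may also depend on $\alpha_0,\gamma,q,\zeta$,*
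$$I_\ell(\tau)\asymp\sigma^{-2q}(1-\eta\lambda)^{2q\ell\tau}$$
*for all $\tau\ge\tau_1$ with $\kappa_\tau^{2q\ell+1}\ge C\sigma^{2q}\log(1/\sigma)$. For fixed $\delta\in(0,1)$ and sufficiently small $\sigma$, the first $\tau\ge\tau_1$ with $I_\ell(\tau)\le\delta I_\ell(\tau_1)$ equals*
$$\frac{\log(1/\delta)+O(1)}{2q\ell\,|\log(1-\eta\lambda)|}.$$

The proofs are in Appendices B.3 and B.4. At the fitting time, each layer thus holds a constant fraction of the input's superfluous information. Compression takes order $1/(\eta\lambda)$ steps, and layer $\ell$ compresses at $\ell$ times the rate of the first layer.

## 4 Information That Remains

Once the initialization has decayed, the weight norm itself becomes a useful measure of size. In this section, we find how much information a given norm allows. No assumption on initialization or training is needed.

For $\nu\ge1$, define
$$c_\nu=\sup_{u>0}\frac{\log(1+u)}{2u^{1/\nu}}.$$
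We have $c_1=1/2$, $c_\nu\le\nu/2$, and $c_\nu/\nu\to1/(2e)$ as $\nu\to\infty$.

**Theorem 4.1 (Nonlinear Hölder inequality).** *Let $H_0$ have finite variance, and let $H_\ell=T_\ell(W_\ell H_{\ell-1})$ for $\ell\in[n]$, where the $T_\ell$ are arbitrary 1-Lipschitz maps between Euclidean spaces. Let $p_1,\dots,p_n\in(0,\infty)$ and $\nu=1+\sum_\ell2/p_\ell$. Then, for all $a>0$,*
$$\mathcal I(aH_n)\le c_\nu\Big(a^2\operatorname{Var}H_0\prod_{\ell=1}^n\|W_\ell\|_{S_{p_\ell}}^2\Big)^{1/\nu}.$$
*For every choice of exponents, equality is attained by a linear network with Gaussian input.*

The case $n=0$ is the variance bound behind Theorem 3.4 of Sakamoto & Sato. Each layer with bounded Frobenius norm raises $\nu$ by one. Nuclear norms give $\nu=2n+1$, which is the exponent in (3).

Let $V_0=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$ be the within-class variance of the input. Let $\rho^2=\sum_{c=1}^K\sup_{x\in\mathcal X}f(x)_c^2$. A network that exactly fits one example from each class has $\rho^2\ge K$.

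**Theorem 4.2 (Superfluous information via the weight norm).** *Every network with $\rho>0$ satisfies*
$$I_{L-1}\le\frac{c_L}L\Big(\frac{V_0}{\rho^2\sigma^2}\Big)^{1/L}\|\theta\|^2.$$
*This is asymptotically exact. Fix $L,K$ and $V,\Theta>0$. Take the supremum of $I_{L-1}$ over all bounded distributions with $V_0\le V$ in which every class occurs, and all ReLU networks with $\|\theta\|^2\le\Theta$ and zero population squared loss. As $\sigma\to0$, this supremum is*
$$(1+o(1))\,\frac{c_L}L\Big(\frac V{K\sigma^2}\Big)^{1/L}\Theta .$$

Both proofs are in Appendix B.5.

**Remark 4.3 (Summary of results).** Suppose $\mathcal J(a)\asymp a^2$, as for high-dimensional inputs. Under the hypotheses of Corollary 3.7, the last hidden layer holds order $\sigma^{-2}$ nats at the fitting time. This amount then decays at the exponential rate $2(L-1)|\log(1-\eta\lambda)|$, down to order $\sigma^{-2/(2L-1)}$ up to a logarithm. Separately, the weight decay penalty bounds the superfluous information of every network that fits, with no generalization argument.

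## 5 Examples

We report no experiments. Two explicit examples show that the assumptions can be met and separate compression from collapse.

**Networks satisfying the assumptions.** Suppose $\phi_\ell'\in[\gamma,1]$, $B_x=1$, and the matrix $\mathbf X=(x_1,\dots,x_N)$ has $s_N(\mathbf X)\ge1/2$. Let all hidden widths equal the input dimension $d\ge K$. Choose matrices $Q_\ell$ with orthonormal rows and $\alpha\ge2$. Set $W_1(0)=\alpha^{1-L}Q_1$ and $W_\ell(0)=\alpha Q_\ell$ for $\ell\ge2$. Then Assumption 3.2 holds and $\widehat{\mathcal L}_0(\theta(0))\le2N$.

Backpropagation gives $\nabla_{W_1}\widehat{\mathcal L}_0=(\delta_1,\dots,\delta_N)\mathbf X^\top$. Within distance $r=1$ of the initialization,
$$\|\delta_i\|\ge(\gamma(\alpha-1))^{L-1}\|f(x_i)-y_i\|.$$
Hence Assumption 3.4 holds with $\mu=\frac14(\gamma(\alpha-1))^{2L-2}$, once $\alpha$ is large enough that $\mu\ge64N$. No constant depends on $d$.

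**Compression without grokking or population collapse.** Let $Y$ be a fair binary label independent of $X$. Put $m=N^3$ and $n\ge\max\{N^3,\sigma^{-2}\}$. With probability $1/2$, let $X\in\mathbb R^{m+n}$ be uniform on the first $m$ basis vectors. Otherwise let $X=(0,\xi/\sqrt n)$, with $\xi$ uniform on $\{\pm1\}^n$. Concavity of entropy and fact (F5) below give
$$\mathcal J(a)\ge\tfrac n2\,\mathcal I(a\xi_1/\sqrt n)\ge\tfrac12\mathcal I(\xi_1)\,a^2\qquad(a\le1/\sigma),$$
so the profile condition of Corollary 3.7 holds with $q=1$.

For an i.i.d. sample, $\mathbb E\|\mathbf X^\top\mathbf X-I\|_F^2\le1/N$. So with probability $1-O(1/N)$ we have $s_N(\mathbf X)\ge1/2$, and the sample contains two basis vectors with different labels. Train the network above as in Theorem 3.5.

After $\tau_1$, the outputs at these two inputs are at distance at least $1$. The spectral norms are bounded, so their rescaled features $h_{L-1}/B_{L-1}$ stay a constant distance apart. Each of the two inputs has probability $1/(2m)$ in each class. The rescaled population within-class variance therefore stays above a constant independent of $\tau$ and $\sigma$.

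The variance bound thus remains of order $\sigma^{-2}$ forever, and the test accuracy is always $1/2$. The superfluous information nevertheless goes through the full compression phase of Remark 4.3.

## 6 Conclusion

Weight decay compresses a representation as if it were attenuating the input, at a rate set by the depth of the layer. The effect requires neither generalization nor population collapse.

Our results have three limits. The lower bound in (2) needs injective initial layers and a slope bounded away from zero, so it excludes plain ReLU and narrowing hidden layers. The law is two-sided only while the profile dominates the additive error, which calls for high-dimensional inputs and small noise. Finally, Theorem 4.2 is sharp over all networks of a given norm, and trained networks may retain less.

## A Further Comparison with Related Work

Sakamoto & Sato bound $I_{L-1}$ by $1/(2\sigma^2)$ times the rescaled population within-class variance. They control this variance by its empirical counterpart plus a complexity term that decays as the inverse square root of the class size. For a linear last hidden layer, they show that the empirical variance is small after order $(\eta\lambda)^{-1}$ steps, up to a logarithm.

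Our results confirm that time scale for compression. They add the matching lower bound, the leading constant and the dependence on the layer. They also allow a nonlinear last hidden layer and involve no sampling error. The second example of Section 5 shows that the variance bound can miss the compression phase entirely. Their bound remains stronger than (2) when the population variance is of order $\sigma^2$ or smaller.

## B Proof of Main Results

### B.1 Preliminaries

We use five known facts about a random vector $H\in\mathbb R^n$ of finite variance. Write $v_i(H)=\mathbb E\operatorname{Var}(H_i\mid H+G)$.

**(F1)** If $T$ is 1-Lipschitz, then $\mathcal I(T(H))\le\mathcal I(H)$ (Aishwarya & Li, 2024, Theorem 1.7). Unequal dimensions are handled by padding with zeros.

**(F2)** For $a\in(0,\infty)^n$ and $H^a=(\sqrt{a_i}H_i)_i$, the function $\mathcal I(H^a)$ is continuously differentiable in $a$, with $\partial\mathcal I(H^a)/\partial\log a_i=v_i(H^a)/2$ (Guo et al., 2005; Palomar & Verdú, 2006).

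**(F3)** We have $v_i(H)<1$ and $\mathcal I(H)\ge-\frac12\sum_i\log(1-v_i(H))$. Indeed, the score of $H+G$ is $-\mathbb E[G\mid H+G]$, so its Fisher matrix $J$ has $J_{ii}=1-v_i(H)$. Rescale the coordinates so that $J_{ii}=1$, and apply Stam's inequality $h\ge\frac n2\log(2\pi en/\operatorname{Tr}J)$ for the differential entropy $h$ (Dembo et al., 1991).

**(F4)** $\mathcal I(H)\le\frac12\log\det(I+\operatorname{Cov}H)\le\frac12\operatorname{Var}H$.

**(F5)** $\mathcal I(aH)$ is nondecreasing and concave in $a^2$ (Guo et al., 2005). Consequently,
$$\min\{1,t^2\}\mathcal J(a)\le\mathcal J(ta)\le\max\{1,t^2\}\mathcal J(a).$$

By (F1), $\mathcal I(WH)$ depends on $W$ only through $W^\top W$. After rotating $H$, we may therefore take $W=\operatorname{diag}(s_1,\dots,s_n)$. By (F1) again, $\mathcal I(WH)$ is nondecreasing in each $s_i$.

### B.2 Compression Law

**Lemma B.1.** *Let $\epsilon>0$, and write $\log_+=\max\{\log,0\}$.*

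*(i) $\mathcal I(WH)\le\mathcal I(\epsilon H)+\sum_i\log_+(s_i(W)/\epsilon)$.*

*(ii) If $\|Wv\|\ge\epsilon\|v\|$ on a subspace of codimension at most $k$, then*
$$\mathcal I(WH)\ge\mathcal I(\epsilon H)-\tfrac k2\log(1+\epsilon^2\operatorname{Var}H).$$

*Proof.* Take $W$ diagonal. For (i), raise each $s_i$ to $\max\{s_i,\epsilon\}$, and then lower all of them to $\epsilon$. By (F2) and (F3), the derivative with respect to each $\log s_i$ is at most $1$.

For (ii), at most $k$ of the $s_i$ are below $\epsilon$. Let $P$ project onto those coordinates. Subadditivity of entropy gives
$$\mathcal I(\epsilon H)\le\mathcal I(\epsilon PH)+\mathcal I(\epsilon(I-P)H).$$
The first term is at most $\frac k2\log(1+\epsilon^2\operatorname{Var}H)$ by (F4). The second is at most $\mathcal I(WH)$ by (F1). ∎

*Proof of Theorem 3.3.* All spectral norms are at most $M=\max\{1,\alpha+R\}$. Since $\widehat{\mathcal L}_0\le N/8$, some training input has $\|f(x_i)\|\ge1/2$. Hence
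$$(2M^L)^{-1}\le B_\ell\le B_xM^L.\tag{4}$$
Condition on a class, and put $H_j=h_j(X)$ and $a=1/(\sigma B_\ell)$. Then $I_\ell$ is the average of $\mathcal I(aH_\ell)$ over classes.

*Upper bound.* Let $\epsilon\ge\kappa$. Weyl's inequality gives $s_i(W_j)\le\alpha\epsilon+s_i(\Delta_j)$. Therefore $\sum_i\log_+(s_i(W_j)/(\alpha\epsilon))\le R/(\alpha\epsilon)$. By (F1) and Lemma B.1(i), for every $b>0$,
$$\mathcal I(bH_j)\le\mathcal I(bW_jH_{j-1})\le\mathcal I(b\alpha\epsilon H_{j-1})+\frac R{\alpha\epsilon}.$$
Iterating and averaging over classes gives $I_\ell\le\mathcal J(a(\alpha\epsilon)^\ell)+\ell R/(\alpha\epsilon)$. Now apply (4) and (F5).

*Lower bound.* Let $\epsilon=\kappa\alpha_0/2$. At most $R/\epsilon$ singular values of $\Delta_j$ exceed $\epsilon$. On the orthogonal complement of their right singular vectors,
$$\|W_jv\|\ge(\kappa\alpha_0-\epsilon)\|v\|=\epsilon\|v\|.$$
Put $a_j=a(\gamma\epsilon)^{\ell-j}$. The map $\gamma\phi_j^{-1}$ is 1-Lipschitz, so (F1) and Lemma B.1(ii) give
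$$\mathcal I(a_jH_j)\ge\mathcal I(a_j\gamma W_jH_{j-1})\ge\mathcal I(a_{j-1}H_{j-1})-\frac R{2\epsilon}\log\big(1+a_{j-1}^2\operatorname{Var}H_{j-1}\big).$$
Since $\gamma\epsilon\le M$, we have $a_{j-1}^2\operatorname{Var}H_{j-1}\le a^2M^{2\ell}B_x^2\le C/\sigma^2$. Summing over $j\le\ell$ and averaging over classes gives
$$I_\ell\ge\mathcal J(a(\gamma\epsilon)^\ell)-C\kappa^{-1}\log(1/\sigma).$$
Again (4) and (F5) finish the proof. ∎

### B.3 Gradient Descent

*Proof of Theorem 3.5.* Write $\mathcal L=\widehat{\mathcal L}_0$ and $|\theta|=\max_\ell\|W_\ell\|_2\le\|\theta\|$. We use two estimates that do not depend on the widths.

First, each block of $\nabla\mathcal L$ has rank at most $N$. Therefore
$$\|\nabla_{W_\ell}\mathcal L\|_{S_1}\le\sqrt N\|\nabla\mathcal L\|,\qquad|\langle\nabla\mathcal L,\vartheta\rangle|\le\sqrt{LN}\,\|\nabla\mathcal L\|\,|\vartheta|\quad\text{for all }\vartheta.\tag{5}$$

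Second, for each $M$ there is $\Lambda=\beta\,C(M,N,L,B_x)$ such that, whenever $|\theta|,|\theta'|\le M$,
$$\|\nabla\mathcal L(\theta)\|\le\Lambda,\qquad\mathcal L(\theta')\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle+\tfrac\Lambda2|\theta'-\theta|^2.\tag{6}$$
To see this, follow the segment from $\theta$ to $\theta'$. By induction over layers, each hidden vector is bounded, its derivative along the segment is $O(|\theta'-\theta|)$, and that derivative is $O(\beta|\theta'-\theta|^2)$-Lipschitz. The induction step uses $\|(\phi'(z)-\phi'(z'))\odot w\|\le\beta\|z-z'\|\|w\|$.

Define
$$A=\sqrt{LN}(\alpha+r),\quad P_1=1+\tfrac{r^2}8+2A^2,\quad R_0=\sqrt{2eP_1},\quad M=\alpha+R_0+1.$$
Take $\lambda\le1$ and $\eta\le1/(8(\Lambda+M))$. A step from a point with $|\theta|\le M-1$ then ends at a point with $|\theta|\le M$, so (6) applies to it. Note that $R_0\ge r$.

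Put $\mathcal L_\tau=\mathcal L(\theta(\tau))$, $\nabla_\tau=\nabla\mathcal L(\theta(\tau))$ and $\Delta(\tau)=\theta(\tau)-\kappa_\tau\theta(0)$. Unrolling the recursion, as in Galanti et al. (2022), gives
$$\Delta(\tau)=-\eta\sum_{s<\tau}\kappa_{\tau-1-s}\nabla_s.\tag{7}$$

*Step 1: fitting.* This is the standard path-length argument. Let $\tau_1$ be the first time with $\mathcal L_\tau\le\lambda$. Suppose $\tau<\tau_1$ and $|\theta(s)-\theta(0)|\le r$ for all $s\le\tau$. For small $\lambda$, we have $\|\nabla_s\|\ge\sqrt{2\mu\lambda}\ge8\lambda A$ for these $s$. By (5) and (6),
$$\mathcal L_{s+1}\le\mathcal L_s-\eta\|\nabla_s\|^2+\eta\lambda A\|\nabla_s\|+\tfrac\Lambda2\eta^2(\|\nabla_s\|+\lambda A)^2\le\mathcal L_s-\tfrac\eta2\|\nabla_s\|^2.$$
Together with Assumption 3.4, this gives
$$\mathcal L_{s+1}\le e^{-\eta\mu}\mathcal L_s,\qquad\eta\|\nabla_s\|\le\sqrt{8/\mu}\,\big(\sqrt{\mathcal L_s}-\sqrt{\mathcal L_{s+1}}\big).$$
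Hence
$$\eta\tau\le\mu^{-1}\log(\mu r^2/\lambda),\qquad\eta\sum_{s\le\tau}\|\nabla_s\|\le r/2.\tag{8}$$
By (7), $|\theta(\tau+1)-\theta(0)|\le r/2+\eta\lambda(\tau+1)\alpha\le r$ for small $\lambda$. So (8) holds for all $\tau<\tau_1$ by induction. This gives the bound on $\tau_1$. It also gives $\|\Delta(\tau_1)\|\le r/2$ and, for small $\lambda$, $\kappa_{\tau_1}\ge1/2$.

*Step 2: an energy that omits the initialization.* Define
$$P(\tau)=\mathcal L_\tau+\tfrac\lambda2\|\Delta(\tau)\|^2+2\lambda A^2,\qquad U_\tau=\nabla_\tau+\lambda\Delta(\tau).$$
Then $P(\tau_1)\le\lambda P_1$. One step changes $\Delta$ by $-\eta U_\tau$ and changes $\theta$ by $-\eta U_\tau-\eta\lambda\kappa_\tau\theta(0)$.

Suppose $P(\tau)\le e\lambda P_1$. Then $\|\Delta(\tau)\|\le R_0$, so (6) applies. Dropping the time index, and using (5) and $\|\nabla\|\le\|U\|+\lambda\|\Delta\|$, we obtain
$$\begin{aligned}P(\tau+1)-P(\tau)&\le-\eta\|U\|^2+\eta\lambda\kappa A\|\nabla\|+\Lambda\eta^2\big(\|U\|^2+\lambda^2\kappa^2A^2\big)+\tfrac\lambda2\eta^2\|U\|^2\\&\le-\tfrac34\eta\|U\|^2+\eta\lambda\kappa A\|U\|+\eta\lambda^2\kappa A\|\Delta\|+\tfrac18\eta\lambda^2\kappa A^2\\&\le-\tfrac12\eta\|U\|^2+\eta\lambda\kappa P(\tau).\end{aligned}$$
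The last line uses $\lambda\kappa A\|U\|\le\frac14\|U\|^2+\lambda^2\kappa A^2$ and $A\|\Delta\|\le\frac12(A^2+\|\Delta\|^2)$.

Since $\sum_{\tau\ge0}\eta\lambda\kappa_\tau=1$, we have $\prod_\tau(1+\eta\lambda\kappa_\tau)\le e$. Induction gives $P(\tau)\le e\lambda P_1$ for all $\tau\ge\tau_1$, which proves the loss bound. Summing the displayed inequality gives
$$\eta\sum_{s\ge\tau_1}\|U_s\|^2\le8\lambda P_1.$$

*Step 3: the nuclear norm.* Combine (5), (7) and (8), and use $\|\nabla_s\|\le\|U_s\|+\lambda R_0$ for $s\ge\tau_1$. This gives
$$\frac{\|\Delta_\ell(\tau)\|_{S_1}}{\sqrt N}\le\frac r2+\eta\sum_{\tau_1\le s<\tau}\kappa_{\tau-1-s}\big(\|U_s\|+\lambda R_0\big)\le\frac r2+\sqrt{8P_1}+R_0.$$
The last inequality follows from Cauchy–Schwarz and $\eta\sum_s\kappa_s^2\le1/\lambda$. ∎

*Proof of Corollary 3.7.* Put $a=\kappa_\tau^\ell/\sigma$. The condition on $\tau$ says that $a^{2q}\ge C\kappa_\tau^{-1}\log(1/\sigma)$. For large $C$, this implies $1\le a\le1/\sigma$ and lets us absorb the additive terms in (2). Hence $I_\ell(\tau)\asymp a^{2q}$.

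Since $\kappa_{\tau_1}\ge1/2$, the ratio $I_\ell(\tau)/I_\ell(\tau_1)$ lies between $c'\kappa_\tau^{2q\ell}$ and $C'\kappa_\tau^{2q\ell}$ in this range. For small $\sigma$, the range includes the first $\tau\ge\tau_1$ with $C'\kappa_\tau^{2q\ell}\le\delta$. Consecutive values of $\kappa_\tau$ differ by a factor of at most $2$. So the first time with ratio at most $\delta$ has $\kappa_\tau^{2q\ell}\asymp\delta$, and taking logarithms gives the claim. ∎

### B.4 Gradient Flow

*Proof of Theorem 3.6.* Write $\mathcal L=\widehat{\mathcal L}_0$ and $\dot\theta=-\nabla-\lambda\theta$, with $\nabla(t)\in\partial\mathcal L(\theta(t))$. A locally Lipschitz semialgebraic function obeys the chain rule along absolutely continuous curves (Davis et al., 2020, Theorem 5.8). Thus $\frac d{dt}\mathcal L=\langle\nabla,\dot\theta\rangle$ for almost every $t$.

The network is positively homogeneous of degree $L$ in $\theta$, so
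$$\langle\nabla,\theta\rangle=L\sum_i\langle f(x_i)-y_i,f(x_i)\rangle=L\Big(\mathcal L+\tfrac12\sum_i\|f(x_i)\|^2-\tfrac N2\Big)\ge\mathcal L-\tfrac{LN}2.$$
The identity holds where $\mathcal L$ is differentiable, and it passes to Clarke subgradients by limits and convex combinations. Therefore
$$\tfrac d{dt}\mathcal L\le-\|\nabla\|^2-\lambda\mathcal L+\lambda LN/2.$$

For $\Delta=\theta-e^{-\lambda t}\theta(0)$ we have $\dot\Delta=-\nabla-\lambda\Delta$, so $\frac d{dt}\lambda\|\Delta\|^2\le\|\nabla\|^2-\lambda^2\|\Delta\|^2$. Hence $Q=\mathcal L+\lambda\|\Delta\|^2$ satisfies $\dot Q\le-\lambda(Q-LN/2)$. It follows that
$$Q\le C_0N,\qquad C_0=\tfrac12\max\{L,(1+B_x\alpha^L)^2\}.$$
All spectral norms are thus at most $M=\alpha+\sqrt{C_0N/\lambda}$.

As a function of $W_\ell$ with the spectral norm, $\mathcal L$ has local Lipschitz constant at most
$$B_xM^{L-1}\sum_i\|f(x_i)-y_i\|\le B_xM^{L-1}\sqrt{2C_0}\,N.$$
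By duality, this bounds the nuclear norm of each block of $\nabla$. Since $\Delta(t)=-\int_0^te^{-\lambda(t-s)}\nabla(s)\,ds$, we obtain (1) with $R=B_xM^{L-1}\sqrt{2C_0}\,N/\lambda$. ∎

### B.5 Information That Remains

For $\nu>1$, define $b=b_\nu\in(0,1)$ and $u_\nu$ by
$$\nu=\frac{-\log(1-b)}b=\sum_{j\ge0}\frac{b^j}{j+1},\qquad u_\nu=\frac b{1-b}.$$
Differentiation shows that $u_\nu$ attains the supremum defining $c_\nu$. Therefore
$$c_\nu=\frac{\nu b_\nu}{2u_\nu^{1/\nu}}=\frac\nu2\,b_\nu^{1-1/\nu}e^{-b_\nu},$$
which gives the properties of $c_\nu$ stated in Section 4. Set
$$\Phi_1(H)=\operatorname{Var}H,\qquad\Phi_\nu(H)=\frac2{b_\nu}\,\mathcal I(\sqrt{u_\nu}H)\quad(\nu>1).$$

The next lemma is a Gaussian extremal inequality of the kind studied by Liu & Viswanath (2007). We prove it by differentiating in the exponent, following the method of Gross (1975).

**Lemma B.2.** *For $\nu\ge1$ and $p\in(0,\infty)$,*
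$$\Phi_{\nu+2/p}(WH)\le\Phi_\nu(H)+\tfrac2p\|W\|_{S_p}^p.$$

*Proof.* Take $W=\operatorname{diag}(s_i)$. By monotonicity and a limit, we may assume all $s_i>0$. Put $z_i=s_i^p$. For $0<t\le2/p$, let $H(t)=(z_i^{t/2}H_i)_i$ and $\varphi(t)=\Phi_{\nu+t}(H(t))$. Then $\varphi(2/p)$ is the left side of the lemma. Also $\limsup_{t\downarrow0}\varphi(t)\le\Phi_\nu(H)$, by continuity if $\nu>1$ and by (F4) if $\nu=1$. It suffices to show that $\varphi'\le\sum_iz_i$.

Write $b=b_{\nu+t}$ and $m_i=v_i(\sqrt{u_{\nu+t}}H(t))/b$, and put
$$D=\frac1{1-b}-(\nu+t)=\sum_{j\ge0}\frac{jb^j}{j+1}>0.$$
Differentiating the definitions gives $(\log b)'=1/D$ and $(\log u_{\nu+t})'=1/(D(1-b))$. By (F2),
$$\varphi'=\frac1D\Big(\sum_i\frac{m_i}{1-b}-\varphi\Big)+\sum_im_i\log z_i.$$
By (F3) and the inequality $m^j\ge1+j\log m$, with the convention $0\log0=0$,
$$\varphi\ge-\frac1b\sum_i\log(1-bm_i)=\sum_im_i\sum_{j\ge0}\frac{b^jm_i^j}{j+1}\ge\sum_im_i\big(\nu+t+D\log m_i\big).$$
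Substituting, and using $1+\log x\le x$, gives
$$\varphi'\le\sum_im_i\Big(1+\log\frac{z_i}{m_i}\Big)\le\sum_iz_i.\qquad∎$$

*Proof of Theorem 4.1.* The case $n=0$ is (F4), so let $n\ge1$. Alternating Lemma B.2 with (F1) gives
$$\Phi_\nu(H_n)\le\operatorname{Var}H_0+\sum_\ell\frac2{p_\ell}\|W_\ell\|_{S_{p_\ell}}^{p_\ell}.\tag{9}$$
Let $\Gamma=a^2\operatorname{Var}H_0\prod_\ell\|W_\ell\|_{S_{p_\ell}}^2$. If $\Gamma=0$, then $H_n$ is constant. Otherwise put $k=(\Gamma/u_\nu)^{1/\nu}$, and choose $a_0,\dots,a_n>0$ with
$$a_0^2\operatorname{Var}H_0=k,\qquad\|a_\ell W_\ell\|_{S_{p_\ell}}^{p_\ell}=k.$$
Then $a_0\cdots a_n=a/\sqrt{u_\nu}$.

The map $z\mapsto tT_\ell(z/t)$ is 1-Lipschitz for every $t>0$. Hence $a_0\cdots a_nH_n$ is the output of a network of the same form, with input $a_0H_0$ and weights $a_\ell W_\ell$. Applying (9) to that network gives
$$\mathcal I(aH_n)\le\tfrac12b_\nu\nu k=c_\nu\Gamma^{1/\nu}.$$
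Equality holds when $H_0$ is standard Gaussian, all $W_\ell$ and $T_\ell$ are identities, and $a^2=u_\nu$. ∎

*Proof of Theorem 4.2.* Cauchy–Schwarz on each row of $W_L$ gives $\rho\le\|W_L\|_FB_{L-1}$. Apply Theorem 4.1 within each class, with $n=L-1$, all $p_\ell=2$ and $a=1/(\sigma B_{L-1})$. Jensen's inequality over classes gives
$$I_{L-1}\le c_L\Big(\frac{V_0}{\rho^2\sigma^2}\prod_{\ell=1}^L\|W_\ell\|_F^2\Big)^{1/L}.$$
The AM–GM inequality gives the first claim. Zero population loss implies $\rho^2\ge K$, which gives the upper bound on the supremum.

For the lower bound, fix $\delta\in(0,1)$. Choose a bounded random variable $\xi\ge0$ of variance $1$ with
$$\mathcal I(\sqrt{u_L}\,\xi)\ge\tfrac{1-\delta}2\log(1+u_L).$$
A rescaled binomial variable works, by the central limit theorem, translation invariance and lower semicontinuity of mutual information. Put
$$w=(1-\delta)\Theta/L,\qquad k=\big\lfloor w\,(V/(Ku_L\sigma^2))^{1/L}\big\rfloor,\qquad t=\sqrt{\delta\Theta/(KL)}.$$

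Let $Y$ be uniform on $[K]$, with one-hot encoding $\mathbf e_Y$. Let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$, independent of $Y$. Define
$$X=\Big(t^{1-L}\sqrt{K/w}\;\mathbf e_Y,\ \sqrt{V/k}\,(\xi_1,\dots,\xi_k)\Big),$$
and let $\mathcal X$ be its support. Take
$$W_\ell=\operatorname{diag}\big(t\,\mathrm{Id}_K,\sqrt{w/k}\,\mathrm{Id}_k\big)\quad(\ell<L),\qquad W_L=\big(\sqrt{w/K}\,\mathrm{Id}_K,\ 0\big).$$

All pre-activations are nonnegative, so ReLU acts as the identity. We have $f(X)=\mathbf e_Y$, $V_0=V$ and $\|\theta\|^2\le\Theta$. As $\sigma\to0$, we have $k\to\infty$ and $B_{L-1}^2=K/w+O(k^{1-L})$. Each of the last $k$ feature coordinates therefore has signal-to-noise ratio
$$\frac{Vw^{L-1}}{k^L\sigma^2B_{L-1}^2}\longrightarrow u_L.$$
These coordinates are independent, so
$$I_{L-1}\ge(1-\delta-o(1))\,\frac k2\log(1+u_L)=\big((1-\delta)^2-o(1)\big)\frac{c_L}L\Big(\frac V{K\sigma^2}\Big)^{1/L}\Theta.$$
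Letting $\delta\to0$ completes the proof. ∎
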